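\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{tgtermes}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ff}{\mathfrak{F}}
\newcommand{\Gf}{\mathfrak{G}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The Bias--Variance Frontier in Sample-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract }
The optimal value of a sample average approximation (SAA) is biased downward. We determine how much of this bias any estimator can remove, and at what variance. Fix a convex, uniformly bounded class of functions of the data that contains zero and satisfies a mild separability condition. Consider all stochastic programs whose random costs lie in this class, with arbitrary feasible set and deterministic cost. For $N$ independent observations and any variance budget of at least $2N$ (for costs bounded by one), we give a formula for the least bias in the worst case over programs and distributions. The formula involves only the shattering margins of the class and is exact up to a factor $C\log^{15}(2N)$, with $C$ an absolute constant. With no variance constraint, the least bias equals, up to logarithmic factors, the worst-case error of the best reduction of a \emph{known} distribution to $N$ equally likely scenarios. With polynomially bounded variance, no estimator improves the worst-case bias of SAA by more than a power of $\log N$. For costs that are convex and Lipschitz in data from $[0,1]^m$, the least bias is $N^{-\min\{1,2/m\}}$ up to logarithmic factors. The estimators that attain the bounds use signed kernels learned from the data. We do not claim that they can be computed efficiently.

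\textbf{Keywords }
Stochastic programming, sample average approximation, bias reduction, signed kernels, scenario reduction, fat-shattering dimension.

\section{Introduction}

A decision maker who faces random costs needs to know the optimal value
\begin{equation}
\label{p:basic}
\theta(P)=\inf_{u\in U}\Big\{c(u)+\Eb_P\big[F(u,X)\big]\Big\}.
\end{equation}
Here $U$ is the set of feasible decisions, $c(u)$ is a deterministic cost, and $F(u,X)$ is a cost that depends on random data $X$ with distribution $P$. Usually $P$ is known only through independent observations $X_1,\dots,X_N$. Replacing it by the empirical distribution $P_N$ gives the sample average approximation (SAA) $\theta(P_N)$. An infimum of affine functions is concave, so
\[
\Eb\big[\theta(P_N)\big]\le\theta(P).
\]
On average, the sample problem promises a lower cost than can be achieved \cite{NPR,MMW}.

Dentcheva and Lin \cite{DL} proposed to counter this bias by smoothing the data with a kernel. When $F(u,\cdot)$ is convex and has a suitable modulus of continuity, they showed that sufficiently small bandwidths do not increase the absolute bias, and they bounded the change in the standard deviation. The approach was extended to composite problems in \cite{DLP}. The admissible bandwidths depend on the unknown distribution, the amount of bias removed is not quantified, and the best bandwidth is left open. Behind these points lies a more basic question. Given assumptions on how the cost depends on the data, how small can the bias of \emph{any} estimator be made, and what does this cost in variance?

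Earlier work gives partial answers. The jackknife \cite{PMP} and analytic corrections \cite{ILW} remove the leading term of an expansion of the bias, when such an expansion is available. Quasi-Monte Carlo scenarios can reduce the bias \cite{MM}, but they require knowledge of $P$. Finite-sample and minimax analyses of SAA, such as \cite{GJN,CZMB,YY}, concern confidence bounds, sample complexity or regret. On the negative side, nondifferentiable functionals have no locally unbiased estimators \cite{HP}, and removing the bias may force the variance to diverge \cite{DS}. Quantitative trade-offs in several nonparametric models are proved in \cite{DSH}. Particular nonsmooth functionals, such as $L_1$ norms, have been treated by polynomial approximation and moment matching \cite{LNS,CL}. We know of no earlier result that identifies the least bias for a general class of stochastic programs.

Our goal is to do so for every convex class $\Ff$ of integrands that satisfies assumptions (a1)--(a2) below. Let $t_j$ be the largest margin with which $\Ff$ shatters $j$ points. Let $b_N(\Lambda)$ be the least bias of an estimator with variance at most $e^\Lambda$, in the worst case over distributions and over programs with $F(u,\cdot)\in\Ff$. We prove that, for $\log(2N)\le\Lambda\le N$,
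\begin{equation}
\label{main}
b_N(\Lambda)\approx\max_{1\le j\le N}\frac{j\,t_j}{\sqrt{N\max\{j,\Lambda\}}},
\end{equation}
and that for larger $\Lambda$ the formula holds with $\Lambda=N$. The sign $\approx$ hides absolute constants and a factor $\log^{15}(2N)$. Nothing depends on the dimension of the decisions or of the data.

Both ends of \eqref{main} have an interpretation. For $\Lambda$ of order $\log N$, the formula gives the worst-case bias of SAA, up to logarithmic factors. More generally, dividing that bias by $k$ requires $\Lambda$ to be at least of order $k^2/\log^4N$. At the other end, the formula gives the error of optimal scenario reduction with equal weights. Thus, as far as bias is concerned, $N$ random observations from an unknown distribution are as good as $N$ scenarios chosen with full knowledge of it, and no better.

Several ingredients come from other fields. Our signed kernel is a classical transcription, in the spirit of the polynomial method \cite{BBCMW}, of the phase estimation technique of Jordan \cite{Jordan} and of Cornelissen, Hamoudi and Jerbi \cite{CHJ}. The link between volumes, Gaussian noise and discrepancy appears for a given finite system of vectors in \cite{NTZ,DNTT}, and we use Pisier's bound for the Gaussian projection \cite{Pisier}. The main new step in the upper bound is to learn a suitable Gaussian structure from a sample, for a whole class of functions at once, with losses that depend only on $\log N$. The lower bound combines moment matching with a linear code, which makes it apply to optimal values and gives the correct dependence on $j$.

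Section~\ref{s:classes} contains the definitions. The estimator is constructed in section~\ref{s:estimators}. In section~\ref{s:bias} we prove the lower bound and compare the result with SAA and with scenario reduction. Section~\ref{s:applications} treats specific classes of problems.

\section{Classes of integrands}
\label{s:classes}

Let $\Xc$ be a measurable space with measurable points, and let $\Ff$ be a set of measurable functions on $\Xc$. For a finite signed measure $\nu$ we write $\nu f=\int f\,d\nu$ and $\|\nu\|_\Ff=\sup_{f\in\Ff}|\nu f|$. Throughout, $N\ge2$. In sections~\ref{s:classes}--\ref{s:bias}, the symbols $C,C_0,C_1,\dots$ and $c_0,c_1,\dots$ denote positive absolute constants, and $C$ may change from line to line. We assume the following.
\begin{itemize}
\item[(a1)] $\Ff$ is convex, $0\in\Ff$, $\sup_{f\in\Ff,\,x\in\Xc}|f(x)|=1$, and all $f\in\Ff$ vanish at a common point $x_0$.
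\item[(a2)] For every $\eta>0$, there is a countable measurable partition of $\Xc$ such that each $f\in\Ff$ oscillates by at most $\eta$ on each cell.
\end{itemize}
For a bounded class, the last two conditions in (a1) are normalizations, because $F(u,x_0)$ can be moved into $c(u)$. Condition (a2) holds if $\Xc$ is countable, or if $\Xc\subset\Rb^m$ and the functions have a common modulus of continuity. It also holds for the convex hull of the functions $F(u,\cdot)$ when $U$ is a compact metric space and $F$ is continuous in $u$, since the space of continuous functions on $U$ is separable.

A \emph{program over} $\Ff$ is a problem \eqref{p:basic} in which $U$ is any nonempty set, $c:U\to\Rb$ is bounded below, and $F(u,\cdot)\in\Ff$ for all $u$. An estimator $\hat\theta$ is a function of $X_1,\dots,X_N$ that is integrable under every $P$. It may depend on the program but not on $P$. Additional randomization would not help, since averaging it out preserves the bias and does not increase the variance.

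\begin{definition}
For $0<\Lambda\le\infty$, the least bias at variance $e^\Lambda$ is
\[
b_N(\Lambda)=\sup_{\text{programs over }\Ff}\;\inf_{\hat\theta}\;\sup_P\big|\Eb_P[\hat\theta]-\theta(P)\big|,
\]
where the infimum is over estimators with $\sup_P\Var_P(\hat\theta)\le e^\Lambda$.
\end{definition}

\begin{definition}
Points $x_1,\dots,x_j$ are shattered with margin $t>0$ if there are numbers $\beta_1,\dots,\beta_j$ with the following property: for every $\epsilon\in\{-1,1\}^j$, some $f\in\Ff$ satisfies $\epsilon_i(f(x_i)-\beta_i)\ge t$ for all $i$. We denote by $t_j$ the supremum of such margins over all sets of $j$ points, with $t_j=0$ if there are none. For $1\le\Lambda\le\infty$, we set
\[
\eps_N(\Lambda)=\max_{1\le j\le N}\frac{j\,t_j}{\sqrt{N\max\{j,\min\{\Lambda,N\}\}}}.
\]
\end{definition}

The sequence $t_j$ is nonincreasing and is the inverse of the fat-shattering dimension. Taking convex combinations one coordinate at a time shows that the restriction of $\Ff$ to a shattered set contains the cube $\beta+[-t,t]^j$. By (a1), $t_1\ge1/2$, and hence
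\begin{equation}
\label{floor}
\eps_N(\Lambda)\ge\frac1{2N}.
\end{equation}

For a finite set $J\subset\Xc$, let $\Nc(\Ff,J,t)$ be the least number of closed cubes of half-side $t$ that cover the restriction of $\Ff$ to $J$.

\begin{proposition}
\label{p:entropy}
Let $1\le\Lambda\le N$ and $\eps=\eps_N(\Lambda)$. For $|J|\le N$ and all $t>0$,
\[
\log\Nc(\Ff,J,t)\le C\log^2(2N)\Big(\frac{\eps\sqrt{N\Lambda}}{t}+\frac{\eps^2N}{t^2}\Big).
\]
\end{proposition}
\begin{proof}
For $t\ge1$ one cube suffices. For $t<1$, the bound of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH} gives $\log\Nc(\Ff,J,t)\le Cj\log^2(2N/t)$, where $j$ is the largest size of a subset of $J$ shattered with margin $t/4$. By the definition of $\eps$, we have $jt/4\le\eps\sqrt{N\max\{j,\Lambda\}}$. Thus $j\le4\eps\sqrt{N\Lambda}/t+16\eps^2N/t^2$, which proves the claim for $t\ge N^{-3}$. For smaller $t$, the trivial bound $N\log(2/t)$ is at most $4\eps^2N/t^2$ by \eqref{floor}.
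\end{proof}

\section{Signed smooth estimators}
\label{s:estimators}

The construction is based on control variates. Suppose that the mean of a feature vector $\phi(X)$ were known up to a Gaussian error of size about $1/N$ per coordinate. We could then regress each $f\in\Ff$ on the features and use the sample only for the residual. A sample does not provide such accuracy. However, a signed kernel can reproduce its effect \emph{in expectation}, with a variance determined by the size of the features. Most of the work lies in learning small features that serve the entire class.

We fix $1\le\Lambda\le N$ and put
\[
\eps=\eps_N(\Lambda),\quad \ell=\lceil C_0\log(2N)\rceil,\quad \delta=\frac1\ell,\quad \lambda=1+5\delta,\quad a=\sqrt{\frac\Lambda N},\quad \tau=\frac{a^2}{\ell^{8}}.
\]
The constants in the proofs of this section do not depend on $C_0$. We take $C_0$ so large that each of them, multiplied by $\log(2N)$, is at most $\ell$.

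Until Theorem~\ref{t:upper}, we assume that $N\ge\ell^{15}$, so that $\tau\ge N^{-2}$. We also restrict all functions to a finite set that carries $P$. This set is again denoted by $\Xc$, while $\eps$ still refers to the original class. No bound will depend on $|\Xc|$.

Let $\Gf$ be the closure of $(\Ff-\Ff)/(\ell^2N\eps)$. It is a compact convex symmetric set of functions bounded by $1$, and $\Ff\subset\ell^2N\eps\,\Gf$. Proposition~\ref{p:entropy} gives
\begin{equation}
\label{entropyG}
\log\Nc(s\Gf,J,t)\le\frac{as}{t}+\frac{s^2}{Nt^2}\qquad\text{for } s,t>0,\ |J|\le N.
\end{equation}

\subsection{Cost and gain of a covariance}

A \emph{covariance} is a positive semidefinite matrix indexed by $\Xc$. We write $\diag L\le\sigma^2$ if $L(x,x)\le\sigma^2$ for all $x$.

\begin{definition}
The cost $\chi(L)$ of a covariance $L$ is the least $s\ge0$ for which there are random functions $\xi\sim N(0,L)$ and $f\in s\Gf$, on a common probability space, such that $\Eb(\xi(x)-f(x))^2\le s^2N^{-10}$ for all $x\in\Xc$.
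\end{definition}

The choice $f=0$ shows that the cost is finite. By weak compactness of the joint laws, the least value is attained and $\chi$ is lower semicontinuous. Moreover,
\begin{gather*}
\chi(r^2L)=r\chi(L)\ \ (r\ge0),\qquad \chi(L+L')\le\chi(L)+\chi(L'),\\
\chi(L')\le\chi(L)\quad\text{if }L'\preceq L.
\end{gather*}
For the second property, add independent pairs. For the third, write $\xi=\xi'+\xi''$ with independent centered Gaussian terms, where $\xi'\sim N(0,L')$, and use the pair $(\xi',\Eb[f\,|\,\xi'])$.

A covariance of low cost has a small diagonal once a part of low rank is removed.

\begin{proposition}
\label{p:pivot}
Let $s=\chi(L)\le N$ and $\sigma\ge1/N$. Suppose that
\[
k:=70\Big(\frac{as}{\sigma}+\frac{s^2}{N\sigma^2}\Big)<N.
\]
Then there is a covariance $L'\preceq L$ with $\diag L'\le\sigma^2$ and $\rank(L-L')\le k$.
\end{proposition}
\begin{proof}
Take $(\xi,f)$ from the definition of the cost. Choose points $x_1,x_2,\dots$ for as long as possible, such that the conditional variance of $\xi(x_i)$ given $\xi(x_1),\dots,\xi(x_{i-1})$ exceeds $\sigma^2$.

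Suppose that $j$ points have been chosen, $1\le j\le N$. The vector $(\xi(x_i))_{i\le j}$ has density at most $(2\pi\sigma^2)^{-j/2}$, so it lies in any cube of half-side $\sigma/4$ with probability at most $5^{-j}$. By Chebyshev's inequality, $|\xi(x_i)-f(x_i)|\le\sigma/8$ for all $i$, except with probability at most $64N^{-5}\le1/2$. Applying \eqref{entropyG} with $t=\sigma/8$, we get
\[
j\log5-\log2\le\frac{8as}{\sigma}+\frac{64s^2}{N\sigma^2},
\]
and hence $j\le k$. Since $k<N$, the process stops after at most $k$ steps. Let $L'$ be the conditional covariance of $\xi$ given its values at the chosen points.
\end{proof}

For a covariance $A$, write $A(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi(x)\in\Rb^{\Xc}$ is the row of $A^{1/2}$ indexed by $x$. These are the features. For a finite measure $\omega\ge0$ and a function $f$, consider the ridge regression
\[
q_\omega(f)=\min_v\Big\{|v|^2+\omega\big(f-\langle v,\phi\rangle\big)^2\Big\}.
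\]
We denote its minimizer by $v_\omega f$ and its residual by $r_\omega f=f-\langle v_\omega f,\phi\rangle$. Both are linear in $f$. If $D$ is the diagonal matrix with entries $\omega(x)$, then $q_\omega(f)=f^\top Qf$ with $Q=D^{1/2}(I+D^{1/2}AD^{1/2})^{-1}D^{1/2}$. The \emph{gain} of $L$ over $A$ is
\begin{equation}
\label{gain}
\begin{aligned}
G_\omega(L|A)&=\log\det\big(I+D(A+L)\big)-\log\det(I+DA)\\
&=\log\det\big(I+L^{1/2}QL^{1/2}\big)=-2\log\Eb\, e^{-q_\omega(\xi)/2},
\end{aligned}
\end{equation}
where $\xi\sim N(0,L)$. The first expression gives the chain rule
\[
G_\omega(L+L'|A)=G_\omega(L|A)+G_\omega(L'|A+L).
\]
The second shows that the gain is nonnegative and nonincreasing in $A$. It also shows that, if $\diag L\le\sigma^2$ and $\omega(\Xc)\le N$, then
\begin{equation}
\label{gainbound}
G_\omega(L|A)\le\min\big\{N\sigma^2,\ \rank(L)\log(1+N\sigma^2)\big\}.
\end{equation}

Let $\Lc$ be the set of covariances with $\diag L\le\tau$. We measure what the features of $A$ still miss by
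\[
\Gamma_\omega(A,w)=\max_{L\in\Lc}\big\{G_\omega(L|A)-w\chi(L)\big\}.
\]
This quantity is nonnegative, and nonincreasing in $A$ and in $w$.

For a counting measure $S=\sum_{i=1}^p\delta_{x_i}$, where repetitions are allowed, put $f_S=(f(x_i))_{i}$, $A_S=(A(x_i,x_k))_{i,k}$ and $\Sigma=(I+A_S)^{-1}$. Then
\[
q_S(f)=f_S^\top\Sigma f_S,\qquad G_S(L|A)=\log\det(I+\Sigma^{1/2}L_S\Sigma^{1/2}).
\]
The error of the control variate method will be governed by the Gaussian width
\[
W(A,S)=\Eb\max_{f\in\Gf}\langle\Sigma^{1/2}g,f_S\rangle,\qquad g\sim N(0,I_p).
\]

\begin{proposition}
\label{p:gamma}
Let $A$ be a covariance.
\begin{itemize}
\item[(i)] If $\omega(\Xc)\le N$, $w\ge\ell^7$ and $L\in\Lc$, then
\[
G_\omega(L|A)-\lambda w\chi(L)+\Gamma_\omega(A+L,\lambda w)\le\Gamma_\omega(A,w).
\]
\item[(ii)] If $S$ is a counting measure with $S(\Xc)\le N$ and $\Gamma_S(A,\ell^8)\le1/2$, then $W(A,S)\le\ell^{11}$.
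\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $L_1$ be the sum of $L$ and a maximizer in $\Gamma_\omega(A+L,\lambda w)$, and put $s=\chi(L_1)$. Then $\diag L_1\le2\tau$. By the chain rule and the subadditivity of $\chi$, the left-hand side is at most $G_\omega(L_1|A)-\lambda ws$. If $s>N\tau$, this is negative by \eqref{gainbound}.

Otherwise, apply Proposition~\ref{p:pivot} with $\sigma^2=\tau$, for which $k\le140\ell^4s<N$. It gives $L'\in\Lc$ with $\chi(L')\le s$. By the chain rule and \eqref{gainbound},
\[
G_\omega(L_1|A)-G_\omega(L'|A)\le140\ell^4s\log(1+2N)\le\ell^5s\le(\lambda-1)ws.
\]
Hence $G_\omega(L_1|A)-\lambda ws\le G_\omega(L'|A)-w\chi(L')\le\Gamma_\omega(A,w)$.

(ii) Let $f_g\in\Gf$ be a measurable maximizer in the definition of $W(A,S)$, and let $B=\Eb[f_gg^\top]$. Thus $Bg$ is the part of degree one in the Hermite expansion of $f_g$. We first show, by the argument in \cite{Pisier}, that
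\begin{equation}
\label{pisier}
\chi(BB^\top)\le\ell.
\end{equation}
Let $d=\lceil5\log_2N\rceil$. By Bernstein's inequality, $|\pi'(0)|\le2d\max_{|t|\le1/2}|\pi(t)|$ for all polynomials $\pi$ of degree at most $d$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2d$, with $\int\pi\,d\nu=\pi'(0)$ for all such $\pi$. With an independent copy $g'$ of $g$, set
\[
\tilde f=\int\Eb\big[f_{tg+\sqrt{1-t^2}\,g'}\,\big|\,g\big]\,\nu(dt)\in2d\,\Gf.
\]
This operation multiplies the Hermite part of degree $i$ by $\int t^i\,\nu(dt)$. The multiplier is $1$ for $i=1$, is $0$ for all other $i\le d$, and has modulus at most $2dN^{-5}$ for $i>d$. Since $|f_g|\le1$, we obtain $\Eb(\tilde f(x)-(Bg)(x))^2\le(2d)^2N^{-10}$. This proves \eqref{pisier}.

Suppose now that $W(A,S)>\ell^{11}$. We have $W(A,S)=\tr(\Sigma^{1/2}B_S)$, where $B_S$ consists of the rows of $B$ indexed by $x_1,\dots,x_p$. The trace is at most the sum of the singular values $\sigma_1\ge\dots\ge\sigma_p$, and $\sum_{j\le N}1/j\le\ell$. Hence $\sigma_j\ge\ell^{10}/j$ for some $j$. Put $L=4\sigma_j^{-2}BB^\top$. Then $s=\chi(L)\le2j\ell^{-9}$, and $\Sigma^{1/2}L_S\Sigma^{1/2}$ has $j$ eigenvalues that are at least $4$.

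Apply Proposition~\ref{p:pivot} with $\sigma^2=\max\{\tau,j/N\}$. Here $k\le70(\ell^4s+s^2/j)<j/2$. By interlacing, $\Sigma^{1/2}L'_S\Sigma^{1/2}$ has more than $j/2$ eigenvalues that are at least $4$. Its trace therefore exceeds $2j$, and it is also at most $N\sigma^2$. This forces $\sigma^2=\tau$, so $L'\in\Lc$. Consequently,
\[
\Gamma_S(A,\ell^8)\ge\frac j2\log5-\frac{2j}{\ell}>\frac12,
\]
which is a contradiction.
\end{proof}

\subsection{Learning the features}

Let $M=2\lfloor N/(4\ell^2)\rfloor$ and $\mu=MP$. A \emph{batch} is the counting measure $S$ of $M$ independent observations. We show that the gain on a batch is close to the gain under $\mu$. The multiplicative error must be $1+O(\delta)$, because the comparison will be used about $\ell$ times.

\begin{proposition}
\label{p:transfer}
Let $A$ be a fixed covariance with $\diag A\le(\ell-1)\tau$, and let $S$ be a batch.
\begin{itemize}
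\item[(i)] For each $L\in\Lc$, we have $\Eb\, G_S(L|A)\ge G_\mu(L|A)/\lambda$.
\item[(ii)] There is a random variable $Z\ge0$ with $\Eb Z\le\delta$ such that
\[
G_S(L|A)\le\lambda G_\mu(L|A)+\ell^5\chi(L)+Z\qquad\text{for all }L\in\Lc.
\]
\end{itemize}
\end{proposition}
\begin{proof}
We abbreviate $G_\omega=G_\omega(L|A)$. The function $\omega\mapsto q_\omega(f)$ is a minimum of affine functions and hence concave. By the last expression in \eqref{gain} and H\"older's inequality, $G_\omega$ is concave in $\omega$ as well. We compute its partial derivative $d_\omega(x)$ with respect to $\omega(x)$ in two ways.

Put $V_A(x)=\phi(x)^\top(I+\omega(\phi\phi^\top))^{-1}\phi(x)\in[0,A(x,x)]$, and define $V_{A+L}$ in the same way from the features of $A+L$. The first expression in \eqref{gain} gives
\begin{equation}
\label{der1}
d_\omega=V_{A+L}-V_A\le\ell^{-7},\qquad G_{\omega+\delta_x}-G_\omega=\log\frac{1+V_{A+L}(x)}{1+V_A(x)}.
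\end{equation}
Next, let $\xi'$ have the law of $\xi$ tilted by $e^{-q_\omega(\xi)/2}$. It is centered Gaussian, with covariance $L^{1/2}(I+L^{1/2}QL^{1/2})^{-1}L^{1/2}\preceq L$. The other two expressions in \eqref{gain} give
\begin{equation}
\label{der2}
d_\omega(x)=\Eb\big[(r_\omega\xi')(x)^2\big],\qquad \omega d_\omega+\Eb|v_\omega\xi'|^2=\Eb\, q_\omega(\xi')\le G_\omega.
\end{equation}
The last inequality is $y/(1+y)\le\log(1+y)$, applied to the eigenvalues of $L^{1/2}QL^{1/2}$.

(i) By \eqref{der1} and concavity, for $X\sim P$ and any $\omega$,
\[
\Eb\, G_{\omega+\delta_X}\ge G_\omega+Pd_\omega/\lambda\ge G_{\omega+P/\lambda}.
\]
Replacing the observations one at a time, we get $\Eb\,G_S\ge G_{\mu/\lambda}$. Since $G_0=0$, concavity gives $G_{\mu/\lambda}\ge G_\mu/\lambda$.

(ii) Let $\psi(y)=\min\{y^2,\ell^{-4}\}$. We first find $Z_0\ge0$ with $\Eb Z_0\le C\ell^{-3}$ such that
\begin{equation}
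\label{uniform}
S\psi(h)\le(1+4\delta)\,\mu\psi(h)+\delta|v|^2+\ell^4s+Z_0
\end{equation}
for all functions $h=f-\langle v,\phi\rangle$ with $f\in s\Gf$ and $0\le s\le N$. We use a margin argument of the kind found in \cite{Bartlett}.

Fix $t\in[1/N,\ell^{-2}]$. For an integer $k\ge1$, let $\mathcal H_k$ consist of those $h$ for which $\ell^2t^{-2}(s+\ell^{-6}|v|^2)\le k$. The dual Sudakov inequality \cite[Chapter~3]{LT} states that, on any set of at most $N$ points, the functions $\langle v,\phi\rangle$ with $|v|\le\varrho$ can be covered by $\exp(C\varrho^2\eta^{-2}\max_x|\phi(x)|^2\log(2N))$ cubes of half-side $\eta$. Together with \eqref{entropyG}, this shows that on any such set $\mathcal H_k$ can be covered by $e^{C_1k}$ cubes of half-side $\delta t/2$. We claim that
\begin{equation}
\label{expmoment}
\Eb\sup_{h\in\mathcal H_k}\exp\Big(\frac\delta4\Big[S\{|h|>t\}-(1+\delta)\,\mu\{|h|>(1-\delta)t\}\Big]\Big)\le e^{C_1k}.
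\end{equation}
By Jensen's inequality, it suffices to prove this with $\mu$ replaced by an independent batch $S'$. Take a cover on the $2M$ observed points. If $h_0$ is the center of a cube containing $h$, then on these points the set $H=\{|h_0|>(1-\delta/2)t\}$ lies between $\{|h|>t\}$ and $\{|h|>(1-\delta)t\}$. The supremum is therefore at most the sum of $\exp(\frac\delta4[S(H)-(1+\delta)S'(H)])$ over at most $e^{C_1k}$ sets $H$. Now exchange the $i$th points of the two batches with probability $1/2$, independently for each $i$. Each term has mean at most $1$ under these exchanges, because $e^{\delta/4}+e^{-(1+\delta)\delta/4}\le2$. This proves \eqref{expmoment}.

Multiply \eqref{expmoment} by $e^{-(C_1+1)k}$, sum over $k$, and use $\max\{y,0\}\le e^y$. We obtain $Y_t\ge0$ with $\Eb Y_t\le C\ell$ such that, for all $h$ as above,
\[
S\{|h|>t\}\le(1+\delta)\,\mu\{|h|>(1-\delta)t\}+C\ell^3t^{-2}(s+\ell^{-6}|v|^2)+Y_t.
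\]
We have $S\psi(h)=\int_0^{\ell^{-2}}2t\,S\{|h|>t\}\,dt$, and the range $t<1/N$ contributes at most $1/N$. Integrating over the remaining range gives \eqref{uniform}, with $Z_0=1/N+\int_{1/N}^{\ell^{-2}}2tY_t\,dt$.

Now let $L\in\Lc$ and $s=\chi(L)$. If $s>N$, the assertion follows from \eqref{gainbound}. Otherwise, take $\xi'$ as in \eqref{der2} for $\omega=\mu$, and put $d=d_\mu$. The variable $(r_\mu\xi')(x)$ is centered Gaussian with variance $d(x)\le\ell^{-7}$. Since $0\le y^2-\psi(y)\le\ell^4y^4$,
\[
(1-3\ell^{-3})\,d(x)\le\Eb\,\psi\big((r_\mu\xi')(x)\big)\le d(x).
\]
By the monotonicity of the cost, there is a random $f\in s\Gf$ with $\Eb|\xi'(x)-f(x)|\le sN^{-5}$ for all $x$. Apply \eqref{uniform} to $h=f-\langle v_\mu\xi',\phi\rangle$, which differs from $r_\mu\xi'$ by $f-\xi'$. Averaging over $(\xi',f)$ with $S$ fixed, and using that $\psi$ is $1$-Lipschitz, we get
\[
Sd\le(1+5\delta)\,\mu d+2\delta\,\Eb|v_\mu\xi'|^2+\ell^5s+2Z_0.
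\]
By \eqref{der2}, this implies $(S-\mu)d\le5\delta G_\mu+\ell^5s+2Z_0$. Concavity gives $G_S\le G_\mu+(S-\mu)d$, so we may take $Z=2Z_0$.
\end{proof}

\begin{proposition}
\label{p:learn}
{~}
\begin{itemize}
\item[(i)] From $\ell-1$ batches one can construct, without knowing $P$, a covariance $A$ with $\diag A\le\ell\tau$ such that a further independent batch $S$ satisfies $W(A,S)\le\ell^{11}$ with probability at least $1-10\delta$.
\item[(ii)] For every counting measure $S$ with $S(\Xc)\le N$, there is a covariance $A$ with $\diag A\le\ell\tau$ and $W(A,S)\le\ell^{11}$.
\end{itemize}
\end{proposition}
\begin{proof}
Start with $A=0$ and $w=\ell^7$. In each of $\ell-1$ rounds, take a new batch $S$, choose a maximizer $\hat L$ in $\Gamma_S(A,\lambda^3w)$, and replace $(A,w)$ by $(A+\hat L,\lambda^4w)$.

Consider one round, conditionally on the earlier ones. Proposition~\ref{p:transfer} gives
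\begin{gather*}
\lambda\big[G_\mu(\hat L|A)-\lambda w\chi(\hat L)\big]\ge\Gamma_S(A,\lambda^3w)-Z,\\
\Eb\,\Gamma_S(A,\lambda^3w)\ge\lambda^{-1}\Gamma_\mu(A,\lambda^4w).
\end{gather*}
Let $y=\Eb\,\Gamma_\mu(A+\hat L,\lambda^4w)$. By monotonicity, $y\le\Gamma_\mu(A,\lambda^4w)$. Proposition~\ref{p:gamma}(i) now yields
\[
y\le\Gamma_\mu(A,w)-\lambda^{-2}\Gamma_\mu(A,\lambda^4w)+\delta\le\Gamma_\mu(A,w)-\frac y2+\delta.
\]
Thus $y\le\frac23(\Gamma_\mu(A,w)+\delta)$.

The initial value of $\Gamma_\mu$ is at most $N$. The final pair $(A,w)$ therefore satisfies
\[
\Eb\,\Gamma_\mu(A,w)\le(2/3)^{\ell-1}N+2\delta\le3\delta,\qquad w\le e^{20}\ell^7.
\]
For a further batch $S$, Proposition~\ref{p:transfer}(ii) gives $\Gamma_S(A,\ell^8)\le\lambda\Gamma_\mu(A,w)+Z$, and the right-hand side has mean at most $5\delta$. Part (i) follows from Markov's inequality and Proposition~\ref{p:gamma}(ii).

For (ii), run the same argument with $\mu$ and every batch replaced by the given $S$. The two conclusions of Proposition~\ref{p:transfer} then hold trivially, with $Z=0$.
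\end{proof}

\subsection{Construction of the estimator}

We begin with an ideal procedure. Take $A$ and $S$ from Proposition~\ref{p:learn}(i), and split $S=S_0+S_1$ into two halves. Suppose that we could also observe
\begin{equation}
\label{ideal}
z=\tfrac M2P\phi+\zeta,\qquad\zeta\sim N(0,I),
\end{equation}
with $\zeta$ independent of the data. Define a linear functional by
\[
\hat Pf=\frac2M\Big[S_1(r_{S_0}f)+\langle v_{S_0}f,z\rangle\Big].
\]

\begin{proposition}
\label{p:decode}
With probability at least $0.9$, we have $\|\hat P-P\|_\Ff\le C\ell^{15}\eps$.
\end{proposition}
\begin{proof}
We have
\begin{equation}
\label{error}
\tfrac M2(\hat Pf-Pf)=\big(S_1-\tfrac M2P\big)(r_{S_0}f)+\langle v_{S_0}f,\zeta\rangle.
\end{equation}
Since $\Ff\subset\ell^2N\eps\,\Gf$ and $M\ge N/(4\ell^2)$, it suffices to bound the supremum of \eqref{error} over $\Gf$ by $C\ell^{11}$.

Let $\mathcal E$ be the event that $W(A,S)\le\ell^{11}$ and
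\begin{equation}
\label{spectral}
S_1\langle h,\phi\rangle^2\le|h|^2+3S_0\langle h,\phi\rangle^2\quad\text{for all vectors }h.
\end{equation}
To estimate the probability of \eqref{spectral}, pair the observations $X_i$ of $S_1$ with the observations $X_i'$ of $S_0$, and condition on the unordered pairs. Put $H=I+S(\phi\phi^\top)$ and
\[
B_i=H^{-1/2}\big(\phi(X_i)\phi(X_i)^\top-\phi(X_i')\phi(X_i')^\top\big)H^{-1/2}.
\]
These matrices have independent symmetric signs, act on a space of dimension at most $M$, and satisfy $\sum_iB_i^2\preceq2\ell^{-7}I$. By the tail bound for matrix Rademacher series \cite{Tropp}, $\sum_iB_i\preceq I/2$ except with probability at most $Me^{-\ell^7/16}\le\delta$. This relation is \eqref{spectral}. Hence $\mathcal E$ has probability at least $1-11\delta$.

For any function $f$, put $h=v_Sf-v_{S_0}f$. Expanding the ridge objective for $S_0$ around its minimizer gives
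\[
q_{S_0}(f)+|h|^2+S_0\langle h,\phi\rangle^2\le q_S(f).
\]
Also, $r_{S_0}f=r_Sf+\langle h,\phi\rangle$. On $\mathcal E$ we therefore have $|v_{S_0}f|^2\le q_S(f)$ and $S_1(r_{S_0}f)^2\le8q_S(f)$. We apply the Sudakov--Fernique inequality, and the fact that Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. On $\mathcal E$, with independent signs $\epsilon_i$,
\begin{equation}
\label{twobounds}
\Eb_\zeta\max_{f\in\Gf}\langle v_{S_0}f,\zeta\rangle\le\ell^{11},\qquad
\Eb_\epsilon\max_{f\in\Gf}\sum_i\epsilon_i(r_{S_0}f)(X_i)\le4\ell^{11}.
\end{equation}

With probability at least $0.99$, the pair $(A,S_0)$ is such that $\mathcal E$ has conditional probability at least $0.98$. Fix such a pair. The first bound in \eqref{twobounds} does not involve $S_1$, so it holds. It implies $|v_{S_0}f|\le2\ell^{11}$, and hence $|r_{S_0}f|\le3\ell^{11}$ everywhere, for all $f\in\Gf$.

By the second bound and Markov's inequality, the Rademacher maximum exceeds $200\ell^{11}$ with probability at most $0.04<1/24$, jointly over $S_1$ and the signs. We use the Hoffmann-J{\o}rgensen inequality \cite[Proposition~6.8]{LT} in the following form. If a sum of independent symmetric vectors of norm at most $R$ has norm above $R'$ with probability at most $1/24$, then its expected norm is at most $6(R+R')$. The Rademacher maximum thus has mean at most $C\ell^{11}$. By symmetrization, so does the supremum of \eqref{error}. Markov's inequality completes the proof.
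\end{proof}

Next, we replace the ideal observation \eqref{ideal} by a signed kernel.

\begin{proposition}
\label{p:kernel}
Let $\diag A\le\ell\tau$. From $8M$ further observations one can construct, without knowing $P$, a real function $K$ on $\Rb^\Xc$ with the following properties. For every sample, $\int|K(z)|\,dz\le e^{\Lambda/\ell^2}$. The function $z\mapsto\Eb[K(z)]$ is within $3N^{-3}$ in $L_1$ of the density of \eqref{ideal}.
\end{proposition}
\begin{proof}
Let $\gamma$ be the density of $N(0,I/4)$. Let $h_\eta(x)$ be $\langle\eta,\phi(x)\rangle$ truncated to $[-a/\ell,a/\ell]$. Using $4M$ observations, define
\[
\Pi(\eta)=\sum_{k=0}^{4M}e^{-M/2}\frac{(M/2)^k}{k!}\prod_{l=1}^k\big(1+\mathrm i\,h_\eta(X_l)\big).
\]
Each factor has modulus at most $1+a^2/(2\ell^2)$, so $|\Pi|\le e^{\Lambda/(2\ell^2)}$.

The mean of $\Pi(\eta)$ is a partial sum of the series for $\exp(\mathrm i\frac M2Ph_\eta)$. The remainder is at most $\sum_{k>4M}M^k/k!\le N^{-4}$, since $M\ge\ell$. Under $\gamma$, the variable $\langle\eta,\phi(x)\rangle$ is normal with standard deviation at most $a\ell^{-7/2}$. Truncation therefore changes it by at most $N^{-5}$ in $L_2(\gamma)$. Consequently,
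\begin{equation}
\label{phase}
\Big\|\Eb[\Pi(\eta)]-\exp\big(\mathrm i\langle\eta,\tfrac M2P\phi\rangle\big)\Big\|_{L_2(\gamma)}\le N^{-3}.
\end{equation}

Let $\Phi$ be the unitary Fourier transform of $\Pi\sqrt\gamma$. Construct $\Phi'$ in the same way from the other $4M$ observations, and put $K=\operatorname{Re}(\Phi\overline{\Phi'})$. The bound on $\int|K|$ follows from the Cauchy--Schwarz inequality and Plancherel's theorem. By independence, $\Eb[K]=|\Eb[\Phi]|^2$. The Fourier transform of $\exp(\mathrm i\langle\eta,\frac M2P\phi\rangle)\sqrt{\gamma(\eta)}$ has squared modulus equal to the density of \eqref{ideal}. By \eqref{phase} and Plancherel's theorem, the $L_1$ distance is at most $N^{-3}(2+N^{-3})$.
\end{proof}

We now drop the restrictions on $N$ and $\Xc$.

\begin{theorem}
\label{t:upper}
Assume (a1)--(a2). For all $N\ge2$ and $1\le\Lambda\le\infty$,
\[
b_N(\Lambda)\le C\log^{15}(2N)\,\eps_N(\Lambda).
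\]
\end{theorem}
\begin{proof}
It suffices to treat $\Lambda\le N$. Fix a program and subtract a constant so that $\inf_Uc=0$. Then $|\theta(P)|\le1$. If $N<\ell^{15}$, the estimator $0$ suffices by \eqref{floor}. Let $N\ge\ell^{15}$, and consider first the distributions on a given finite subset of $\Xc$.

Run the ideal procedure $\ell$ times independently. In each run, truncate the number $\inf_u\{c(u)+\hat PF(u,\cdot)\}$ to $[-1,1]$. Let $T(z_1,\dots,z_\ell)$ be a median of these values. It depends on the batches and on the ideal observations $z_1,\dots,z_\ell$. By Proposition~\ref{p:decode} and Hoeffding's inequality, $|T-\theta(P)|\le C\ell^{15}\eps$ except with probability at most $N^{-2}$.

For the $i$th run, construct the kernel $K_i$ of Proposition~\ref{p:kernel} from new observations, and define
\[
\hat\theta=\int T(z_1,\dots,z_\ell)\,K_1(z_1)\cdots K_\ell(z_\ell)\,dz_1\cdots dz_\ell.
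\]
This is a function of $\ell(\ell+8)M\le N$ observations. It satisfies $|\hat\theta|\le e^{\Lambda/\ell}$, so its variance is at most $e^\Lambda$. Given the batches, the kernels are independent. Hence $\Eb[\hat\theta]$ differs from the mean of $T$ in the ideal procedure by at most $(1+3N^{-3})^\ell-1\le N^{-2}$. By \eqref{floor}, the bias is at most $C\ell^{15}\eps$.

If $\Xc$ is countable, exhaust it by finite sets. The corresponding estimators are uniformly bounded, so a subsequence converges pointwise on $\Xc^N$. The limit satisfies the same bounds for finitely supported $P$. By continuity in total variation, it satisfies them for all $P$.

In general, use (a2) with $\eta=\eps$ and replace each observation by a fixed representative of its cell. This reduces the problem to the countable case and changes $\theta(P)$ by at most $\eps$.
\end{proof}

\section{Bias relations}
\label{s:bias}

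\subsection{A lower bound for all estimators}

The expectation of an estimator is a polynomial of degree $N$ in $P$, and a variance bound makes its terms of high degree small. We therefore look for two priors that share many moments but are separated by a convex function. The one-dimensional step below resembles the dual polynomial of \v{S}palek \cite{Spalek}.

\begin{proposition}
\label{p:priors}
For all integers $j,k\ge1$, there are random integer vectors $Y,Y'$ in $[-2k,2k]^j$ and a convex piecewise linear function $h$ on $\Rb^j$, which is $1$-Lipschitz for the $\ell_1$ norm, with the following properties. The vectors $Y$ and $Y'$ have the same moments of total degree at most $c_1jk$, and
\[
\big|\Eb\,h(Y)-\Eb\,h(Y')\big|\ge c_1j.
\]
\end{proposition}
\begin{proof}
Consider the nodes $\{-1,1\}\cup\{2i:|i|\le k\}$. The divided difference weights $\nu(y)=\prod_{y'\ne y}(y-y')^{-1}$ annihilate all polynomials of degree at most $2k$, and they alternate in sign. Rescale them so that $\nu(0)=1$. Then $\nu(\pm1)<0$ and
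\[
\sum_{0<|i|\le k}|\nu(2i)|=\sum_{0<|i|\le k}\binom{2k}{k+i}\binom{2k}{k}^{-1}\frac1{4i^2-1}\le1.
\]
The positive and negative parts of $\nu$ thus have equal mass, which is at most $2$. After normalization they become probability measures $\pi_0$ and $\pi_1$ with the same moments up to order $2k$, and with $\pi_0\{0\}\ge1/2$ and $\pi_1\{0\}=0$.

Suppose first that $j$ exceeds a sufficiently large absolute constant. By the Gilbert--Varshamov bound, there is a linear code $\mathcal C\subset\{0,1\}^j$ with $|\mathcal C|\le e^{j/200}$ whose dual distance exceeds $c_2j\ge2$. For a uniformly random $\omega\in\mathcal C$, any set of at most $c_2j$ coordinates consists of independent fair bits. Given $\omega$, let the coordinates $Y_i\sim\pi_{\omega_i}$ be independent. Define $Y'$ in the same way, with $\omega$ uniform on $\{0,1\}^j$.

A monomial of degree at most $2c_2jk$ has at most $c_2j$ exponents above $2k$. Its conditional expectation depends only on the corresponding bits of $\omega$. Hence $Y$ and $Y'$ have the same moments up to that degree.

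Let $\mathcal C'$ be the set of codewords with at least $j/3$ ones, and put
\[
h_0(y)=\sum_{i=1}^j\max\{|y_i|,1\},\qquad h_1(y)=\max_{\omega\in\mathcal C'}\sum_{i=1}^j\max\{|y_i|,1-\omega_i\}.
\]
Both functions are convex, piecewise linear and $1$-Lipschitz. At integer points,
\[
h_0(y)-h_1(y)=\min_{\omega\in\mathcal C'}\#\{i:\omega_i=1,\ y_i=0\}.
\]
This vanishes at $Y$ when the underlying codeword lies in $\mathcal C'$. By Chebyshev's inequality, the opposite event has probability at most $9/j$. Thus $\Eb(h_0-h_1)(Y)\le9$.

At $Y'$, each count is binomial with mean at least $j/12$, so it falls below $j/24$ with probability at most $e^{-j/96}$. A union bound gives $\Eb(h_0-h_1)(Y')\ge j/48$. One of $h_0$ and $h_1$ therefore has the required property.

For bounded $j$, take $Y_1\sim\pi_1$ and $Y_1'\sim\pi_0$, and set the other coordinates to zero. For one of the functions $\max\{|y_1|,1\}$ and $|y_1|$, the two expectations differ by at least $1/4$. This suffices after decreasing $c_1$.
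\end{proof}

\begin{theorem}
\label{t:main}
Assume (a1)--(a2). For all $N\ge2$ and $\log(2N)\le\Lambda\le\infty$,
\[
c_0\,\eps_N(\Lambda)\le b_N(\Lambda)\le C\log^{15}(2N)\,\eps_N(\Lambda).
\]
The lower bound holds for a program with finitely many decisions and for distributions on a fixed set of at most $N+1$ points.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{t:upper}. Let $j$ attain the maximum in the definition of $\eps=\eps_N(\Lambda)$. Take points $x_1,\dots,x_j$ that are shattered with margin $t=t_j/2$ and levels $\beta_i$. They differ from $x_0$. For $\vartheta\in[-1,1]^j$, let $P_\vartheta$ give mass $(1+\vartheta_i)/(2j)$ to $x_i$ and the remaining mass to $x_0$. Put
\[
R=\max\{j,\min\{\Lambda,N\}\},\qquad k=\Big\lceil\frac{C_2R}{j}\Big\rceil,\qquad \alpha=\sqrt{\frac{R}{4eN}}.
\]
The constant $C_2\ge\max\{1,1/c_1\}$ will be chosen at the end. Take $Y$, $Y'$ and $h$ from Proposition~\ref{p:priors}. The two priors are the laws of $\vartheta=\alpha Y/(2k)$ and $\vartheta=\alpha Y'/(2k)$. They are supported in $[-\alpha,\alpha]^j$ and have the same moments up to degree $c_1C_2R\ge R$.

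The function $H(\vartheta)=\frac{\alpha}{2k}h(2k\vartheta/\alpha)$ can be written as $\max_{u\in U}\{\langle u,\vartheta\rangle-\kappa(u)\}$, with a finite set $U\subset[-1,1]^j$. Choose $F(u,\cdot)\in\Ff$ with $F(u,x_i)=\beta_i-tu_i$, and set $c(u)=\frac t{2j}(\kappa(u)+\sum_iu_i)$. Then
\[
\theta(P_\vartheta)=\frac1{2j}\sum_{i=1}^j(1+\vartheta_i)\beta_i-\frac t{2j}H(\vartheta).
\]
The affine part has the same mean under both priors. Since $k\le2C_2R/j$, the two prior means of $\theta(P_\vartheta)$ differ by at least
\[
\frac{c_1t\alpha}{4k}\ge\frac{c_3\eps}{C_2},
\]
where $c_3$ does not depend on $C_2$.

Let $\hat\theta$ have variance at most $e^\Lambda$ under $P_0$. We have $dP_\vartheta/dP_0=1+g_\vartheta$, where $g_\vartheta$ is linear in $\vartheta$, $P_0g_\vartheta=0$, and $|g_\vartheta|\le\|\vartheta\|_\infty$. Expanding $\prod_l(1+g_\vartheta(X_l))$ gives $\Eb_{P_\vartheta}[\hat\theta]=\sum_{i=0}^Np_i(\vartheta)$, with $p_i$ a homogeneous polynomial of degree $i$. Products over different sets of observations are orthogonal under $P_0$. For $i\ge R$ and $\|\vartheta\|_\infty\le\alpha$, the Cauchy--Schwarz inequality therefore yields
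\[
|p_i(\vartheta)|\le e^{\Lambda/2}\binom Ni^{1/2}\alpha^i\le e^{\Lambda/2}\Big(\frac{eN\alpha^2}{i}\Big)^{i/2}\le e^{\Lambda/2}2^{-i}.
\]

Only the terms with $i>c_1C_2R$ can distinguish the priors. If $\Lambda\ge N$, there are none. Otherwise $R\ge\Lambda\ge\log(2N)$, and the two prior means of $\Eb_{P_\vartheta}[\hat\theta]$ differ by at most $4e^{\Lambda/2}2^{-c_1C_2\Lambda}$. By \eqref{floor}, this is at most $c_3\eps/(2C_2)$ when $C_2$ is a sufficiently large absolute constant. The absolute bias is then at least $c_3\eps/(4C_2)$ at some $P_\vartheta$.
\end{proof}

\subsection{Comparison with SAA}

Let $b_N^{SAA}$ be the supremum of $\theta(P)-\Eb[\theta(P_N)]$ over all programs over $\Ff$ and all $P$.

\begin{corollary}
\label{c:saa}
Assume (a1)--(a2), and let $\log(2N)\le\Lambda\le\infty$ and $\bar\Lambda=\min\{\Lambda,N\}$. Then
\[
\frac{c_4}{\log^2(2N)}\max\Big\{\frac{b_N^{SAA}}{\sqrt{\bar\Lambda}},\ b_{\lceil N\bar\Lambda\rceil}^{SAA}\Big\}\le b_N(\Lambda)\le b_N^{SAA}.
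\]
\end{corollary}
\begin{proof}
The upper bound holds because SAA has variance at most $1$. For a sample size $T\ge2$, Proposition~\ref{p:entropy} with $\Lambda=1$ bounds the entropy on $T$ points, at scales $t\le1$, by $C\log^2(2T)\,\eps_T(1)^2T/t^2$. Here we used $\eps_T(1)\sqrt T\ge1/2$. Symmetrization and Dudley's entropy integral, truncated at $1/T$, give
\begin{equation}
\label{dudley}
b_T^{SAA}\le\sup_P\Eb\|P_T-P\|_\Ff\le C\log^2(2T)\,\eps_T(1).
\end{equation}
It remains to use Theorem~\ref{t:main} and the inequalities
\begin{equation}
\label{compare}
\eps_N(1)\le\sqrt{\bar\Lambda}\,\eps_N(\Lambda),\qquad \eps_T(1)\le\eps_N(\Lambda)\quad\text{for }T\ge N\bar\Lambda.
\end{equation}
Both hold term by term for $j\le N$. For $N<j\le T$, use $t_j\sqrt{j/T}\le t_N\le\eps_N(\Lambda)$.
\end{proof}

Up to logarithmic factors, a variance of $e^\Lambda$ thus buys at most a $\Lambda$-fold increase of the sample size. In particular, no estimator based on $N$ observations has smaller worst-case bias than SAA based on $N^2$ observations, apart from a factor $C\log^2(2N)$.

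\subsection{Comparison with scenario reduction}

In scenario reduction, a known discrete distribution is replaced by one with fewer atoms, and the error is measured in a metric adapted to the integrands \cite{DGR}. We use the version with equal weights, in which repetitions are allowed:
\[
\rho_N=\sup_{P\text{ finitely supported}}\ \min_{y_1,\dots,y_N\in\operatorname{supp}P}\Big\|P-\frac1N\sum_{i=1}^N\delta_{y_i}\Big\|_\Ff.
\]

\begin{theorem}
\label{t:reduction}
Assume (a1)--(a2). For all $N\ge2$,
\[
\tfrac12\,\eps_N(\infty)\le\rho_N\le C\log^{15}(2N)\,\eps_N(\infty).
\]
Consequently, each of $b_N(\infty)$ and $\rho_N$ is at most $C\log^{15}(2N)$ times the other.
\end{theorem}
\begin{proof}
Suppose that $j\le N$ points are shattered with margin $t$. Let $P$ give mass $1/(2N)$ to each of them and the rest to $x_0$. Any reduced distribution differs from $P$ by at least $1/(2N)$ at each of these points. Its distance from $P$ is therefore at least $jt/(2N)$, which proves the lower bound.

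For the upper bound, we use the notation of section~\ref{s:estimators} with $\Lambda=N$. By \eqref{floor}, we may assume that $N\ge\ell^{15}$. We follow the halving method of discrepancy theory \cite{Matousek}.

Let $S=\sum_{i=1}^{2p}\delta_{x_i}$ with $2p\le N$, and take $A$ from Proposition~\ref{p:learn}(ii). The closed convex symmetric set
\[
\mathcal K=\Big\{g:\max_{f\in\Gf}\langle\Sigma^{1/2}g,f_S\rangle\le2\ell^{11}\Big\}
\]
has standard Gaussian measure at least $1/2$. Banaszczyk's theorem \cite{Ban} states that any vectors of Euclidean norm at most $1/5$ have a signed sum in such a set. The vectors $\Sigma^{-1/2}(e_{2i-1}-e_{2i})$ have norm at most $3$. Hence there are signs $\epsilon_i$ with
\[
\Big\|\sum_{i=1}^p\epsilon_i(\delta_{x_{2i-1}}-\delta_{x_{2i}})\Big\|_\Ff\le30\ell^{13}N\eps.
\]

Now take a list of $2^rN$ points, $r\ge1$. Split it into pairs, and group these into at most $C2^r$ groups of at most $N/2$ pairs. Keep one point of each pair, according to the signs found for its group. The uniform distribution on the list changes by at most $C\ell^{13}\eps$ in the norm $\|\cdot\|_\Ff$.

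Let $r=\lceil\log_2N\rceil$. By \eqref{dudley} and \eqref{compare}, some list of $2^rN$ points of $\operatorname{supp}P$ has its uniform distribution within $\ell^2\eps$ of $P$. Halving it $r$ times gives $\rho_N\le C\ell^{14}\eps$. The last assertion follows from Theorem~\ref{t:main}.
\end{proof}

\section{Applications}
\label{s:applications}

In this section, implied constants may depend on the class, which is rescaled to satisfy (a1). If $t_j\asymp j^{-s}$, then for $1\le\Lambda\le N$,
\begin{equation}
\label{power}
\eps_N(\Lambda)\asymp
\begin{cases}
N^{-s}&\text{if }s\le1/2,\\
N^{-1/2}\Lambda^{1/2-s}&\text{if }1/2\le s\le1,\\
(N\Lambda)^{-1/2}&\text{if }s\ge1.
\end{cases}
\end{equation}

\subsection{Costs that are convex in the data}

The principal bias comparison in \cite{DL} concerns costs that are convex in the data and have a modulus of continuity. Let $\Ff$ consist of the convex $1$-Lipschitz functions on $[0,1]^m$ that vanish at the origin. Then $t_j\asymp j^{-2/m}$.

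Indeed, the entropy of $\Ff$ in the supremum norm at scale $t$ is $O(t^{-m/2})$ \cite{Bron}, and a shattered set gives $2^j$ separated functions. This proves the upper estimate. For the lower one, take the tangent planes of $|x|^2/(2\sqrt m)$ at a grid of spacing $r$ that contains the origin. Shift each plane, except the one at the origin, up or down by $r^2/(4\sqrt m)$. The maximum of the planes lies in $\Ff$ and, at each grid point, equals the plane of that point.

Theorem~\ref{t:main} gives the following rates for $\log(2N)\le\Lambda\le N$. They are lower bounds up to constants, and upper bounds up to a factor $O(\log^{15}N)$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
dimension of the data & variance at most $e^\Lambda$ & no variance constraint\\
\hline
$m=1,2$ & $N^{-1/2}\Lambda^{-1/2}$ & $N^{-1}$\\
$m=3$ & $N^{-1/2}\Lambda^{-1/6}$ & $N^{-2/3}$\\
$m\ge4$ & $N^{-2/m}$ & $N^{-2/m}$\\
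\hline
\end{tabular}
\end{center}
The worst-case bias of SAA in this class can thus be reduced by a power of $N$ exactly when $m\le3$.

This bears on the choice of bandwidth. If the costs are extended to $\Rb^m$ with the same Lipschitz constant, then the estimator of \cite{DL}, with a fixed kernel of finite second moment and any data-driven bandwidth at most $1$, has bounded variance. By Corollary~\ref{c:saa}, no such bandwidth rule improves the worst-case bias of SAA by more than a factor $O(\log^{5/2}N)$. There is no conflict with \cite{DL}, where the bandwidth is chosen for one fixed distribution.

\subsection{Nonconvex programs}

The upper bound applies to each individual program with bounded costs, through the convex hull of its integrands, provided that this hull satisfies (a2).

\begin{corollary}
Let $U\subset\Rb^n$ be compact, with $n\ge2$, and let $c$ be bounded below. Let $F$ be bounded, measurable in $x$, and Lipschitz in $u$ uniformly in $x$. For $1\le\Lambda\le N$, there is an estimator of $\theta(P)$ with variance $O(e^\Lambda)$ and bias
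\[
O\big(N^{-1/2}\Lambda^{-1/n}\log^{15}N\big),
\]
uniformly in $P$. For $\Lambda=N$, the bias is $O(N^{-1/2-1/n}\log^{15}N)$.
\end{corollary}
\begin{proof}
Let $\Ff$ be the convex hull of $0$ and the functions $F(u,\cdot)-F(u,x_0)$. If $\Ff=\{0\}$, there is nothing to estimate. The generating functions have covering numbers $O(t^{-n})$ in the supremum norm. By \cite[Theorem~2.6.9]{VW}, their convex hull has entropy $O(t^{-2n/(n+2)})$ in $L_2(Q)$, uniformly over probability measures $Q$. If $Q$ is uniform on $j$ points shattered with margin $t$, then a comparison of volumes shows that the entropy at a fixed small multiple of $t$ is at least of order $j$. Hence $t_j=O(j^{-1/2-1/n})$. Now apply \eqref{power} and Theorem~\ref{t:upper}.
\end{proof}

This covers hinge-loss classification with the nonconvex normalization $\|v\|=1$ used in \cite{DL}, for bounded features and a bounded intercept. It also covers portfolio problems with Average Value-at-Risk, for bounded returns and positions, including those with integrality or cardinality constraints. The optimal solution need not be unique.

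\subsection{Two-stage problems with integer recourse}

Let $\Xc$ be any countable subset of $\Rb^m$, for instance $\mathbb Q^m$, and let $\mathcal Y$ be a finite set of recourse actions. Consider
\[
F(u,x)=\min\{q(y):y\in\mathcal Y,\ Ry\ge x-Tu\},
\]
with a penalty $\bar q\ge\max_{\mathcal Y}q$ when no action is feasible. These costs are in general discontinuous and nonconvex in both arguments.

For $r<\bar q$, the set $\{x:F(u,x)\le r\}$ is a union of at most $|\mathcal Y|$ orthants $\{x\le Ry+Tu\}$. By inclusion--exclusion, $F(u,\cdot)-F(u,x_0)$ is a linear combination of the constant function and of indicators of orthants. The sum of the absolute values of the coefficients is bounded independently of $u$.

Any $j$ points in $\Rb^m$ have signs whose sum over every orthant is $O(\log^m(2j))$ \cite{Nikolov}. On a set shattered with margin $t$, all signs satisfy $\|\sum_i\epsilon_i\delta_{x_i}\|_\Ff\ge jt$. For the convex hull of the normalized costs and $0$, we conclude that $jt_j=O(\log^m(2j))$. Theorem~\ref{t:upper} gives an estimator with variance $O(e^N)$ and bias
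\[
O\big(N^{-1}\log^{m+15}N\big)
\]
for every distribution on $\Xc$. The constant does not depend on the first-stage set $U$ or on its dimension.

\section{Conclusions}

For every class of integrands that satisfies (a1)--(a2), one sequence of numbers determines the trade-off between worst-case bias and variance, up to logarithmic factors. SAA lies at one end of this trade-off and optimal scenario reduction with equal weights at the other. Kernel smoothing, the jackknife and other corrections of moderate variance can be useful at particular distributions, but they cannot reduce the worst-case bias over a class by a power of $N$.

The results have three limitations. The exponent $15$ has not been optimized. The lower bound concerns the worst program over a class, and an individual program may be easier than the convex hull of its integrands. Finally, our estimator involves high-dimensional integrals and an optimization over covariances, so it establishes what is possible without providing a practical algorithm.

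\end{document}
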